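\documentclass[12pt,reqno]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\Z{\mathbb Z}
\def\cG{\mathscr G}\def\cR{\mathscr R}\def\eps{\varepsilon}
\def\wh{\widehat}\def\wt{\widetilde}\def\bi{\mathbf i}\def\bet{\boldsymbol\eta}
\def\var{\operatorname{Var}}\def\cov{\operatorname{Cov}}

\begin{document}
\title{Estimating the Hurst parameter from the integrated variance at almost the parametric rate, for every monotone link function}
\author{Claude}
\date{Autonomous unpublished manuscript}
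\maketitle

\begin{abstract}
We study the estimation of the Hurst parameter $H$ from $N$ equidistant observations of $\int_0^tg(X_s)\,ds$, where $X$ is a fractional Brownian motion with drift and $g$ is unknown. For monotone $g\in C^2$ and under conditions on the drift, Han and Schied proved that a quadratic estimator is strongly consistent. For its scale-invariant version they obtained the rate $N^{-\min(H/2,1/4)}$ up to a logarithm. We construct an estimator that only compares increments of the integrated variance with one another. It is strongly consistent for every strictly monotone $g$, continuous or not, and every drift of finite $p$-variation with $p<1/H$. If the law of $X$ is absolutely continuous with respect to that of fractional Brownian motion, its error is almost surely at most $N^{-1/2+o(1)}$, for every $H\in(0,1)$ and again without any regularity of $g$. The exponent $1/2$ is optimal. We also weaken the hypotheses for the quadratic estimator, and we show that for $H<1/4$ the curvature of $g$ gives its scale-invariant version an error of exact order $N^{-2H}$.
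\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 62M09, 60G22, 60F15, 91G70

\noindent\textbf{Keywords:} Rough volatility, integrated variance, unknown link function, strong consistency, rate of convergence, finite-range decomposition

\section{Introduction}

Let an asset price evolve according to $dS_t=\sigma_tS_t\,dB_t$ for a Brownian motion $B$. In the rough volatility models initiated by Gatheral, Jaisson, and Rosenbaum \cite{GJR}, the spot variance has the form $\sigma_t^2=g(X_t)$, where $X$ is driven by a fractional Brownian motion with a small Hurst parameter $H$. The standard example is a fractional Ornstein--Uhlenbeck process with the link function $g(x)=e^{2x}$. The spot variance is latent, and so inference on $H$ starts from the integrated variance
\begin{equation}\label{Y}
Y_t=\langle\log S\rangle_t=\int_0^tg(X_s)\,ds
\end{equation}
or from proxies for it. The proxy errors are treated by Fukasawa et al.~\cite{FTW}, Bolko et al.~\cite{Bolko}, and Chong et al.~\cite{Chong}. Our subject is the difficulty that remains when $Y$ is known exactly at $N$ equidistant times but $g$ is unknown.

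This problem was studied by Han and Schied \cite{HS}. Their main result \cite[Theorem 2.1]{HS} states that an estimator $\wh\cR_n$, built from approximate Faber--Schauder coefficients, converges almost surely to $H$. It requires a strictly monotone $g\in C^2$ and an adapted, absolutely continuous drift that satisfies two integrability conditions. For a scale-invariant modification $\cR^s_n$ and a smaller class of drifts, they obtained an almost parametric rate when $g$ is linear. For nonlinear $g\in C^2$, they proved in \cite[Theorem 1.2]{HSrate} the almost sure rate $N^{-\min(H/2,1/4)}\sqrt{\log N}$. This is the best rate known to us for this problem. For $H=0.1$, its exponent is $1/20$.

More is known if $g(X)$ itself is sampled. For stationary Gaussian $X$ and $g\in C^7$, Chan and Wood \cite{CW} showed that variogram estimators have an error term of order $N^{-2H}$, which dominates when $H<1/4$. Cont and Das \cite{CD} recently analyzed a pathwise estimator that is stable under smooth transformations. The ordinal estimators studied by Bandt and Shiha \cite{BS} and by Sinn and Keller \cite{SK} are not affected by a monotone $g$ at all. That invariance is lost in \eqref{Y}, because $g$ does not commute with averaging. The ranks of the increments of $Y$ depend on the behavior of $g$ at spatial scales $N^{-H}$ and below.

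We show that $H$ can nevertheless be estimated with error $N^{-1/2+o(1)}$ for every $H\in(0,1)$ and every strictly monotone $g$. The function $g$ may be singular or have a dense set of jumps. Theorem \ref{main} gives strong consistency without the smoothness, adaptedness, and integrability assumptions of \cite[Theorem 2.1]{HS}, together with an error bound that is uniform over all strictly monotone $g$. Corollary \ref{cor} gives the almost sure rate for a class of drifts containing the one in \cite{HSrate}. By Proposition \ref{lower}, the exponent $1/2$ cannot be improved.

In Section \ref{sec HS}, we return to the estimators of Han and Schied. Theorem \ref{C1} proves their consistency for $g\in C^1$, without monotonicity and with only one of the two integrability conditions. Theorem \ref{C2} shows for $g\in C^2$ that the error of $\cR^s_n$ is $O(N^{-1/2}\log N)$ if $H\ge1/4$, and it identifies the limit of $N^{2H}(\cR^s_n-H)$ if $H<1/4$. In particular, for $H<1/4$ the estimator $\cR^s_n$ misses the exponent $1/2$ even when $g(x)=e^{2x}$. Section \ref{sec scales} explains our method, and Section \ref{sec proofs} contains the proofs.

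\section{Main results}

Let $W^H$ be a standard fractional Brownian motion with Hurst parameter $H\in(0,1)$, let
\begin{equation}\label{X}
X_t=x_0+W^H_t+A_t,\qquad 0\le t\le1,
\end{equation}
for a drift $A$, and let $Y_t=\int_0^tg(X_s)\,ds$. Throughout, $N=2^n$ and $\Delta_k:=Y_{(k+1)/N}-Y_{k/N}$. We put $\chi(u,v,w):=1$ if $v$ lies strictly between $u$ and $w$, in either order, and $\chi(u,v,w):=0$ otherwise.

Our estimator has two stages. The first stage applies the zero-crossing estimator (see \cite{BS,SK}) at the large lag $K:=\lceil N^{1/2}\rceil$:
\begin{equation}\label{pilot}
p_n:=\frac1N\sum_{0\le k<N-2K}\chi(\Delta_k,\Delta_{k+K},\Delta_{k+2K}),\qquad
\overline H_n:=\Big(1+\log_2\sin\frac{\pi p_n}2\Big)^+.
\end{equation}
The second stage counts how often an increment falls between two consecutive earlier ones:
\begin{equation}\label{T}
T_n(d):=\frac1N\sum_{0\le k<N-d}\chi(\Delta_k,\Delta_{k+d},\Delta_{k+1}),\qquad d\ge2.
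\end{equation}
Fix an integer $m\ge10$ and let $D:=\lceil N^{1/m}\rceil$. For a finite set $I\subset\Z^2$, we define weights $w_{I,j}$ and a function $Q_I$ of $\theta\in[0,1]$ by
\begin{equation}\label{filter}
P_I(\theta,z):=\prod_{(a,b)\in I}\big(z-2^{(a-1)\theta+b(1-\theta)}\big)=\sum_{j=0}^{|I|}w_{I,j}(\theta)z^j,\qquad
Q_I(\theta):=\sum_{j=0}^{|I|}w_{I,j}(\theta)T_n(2^jD).
\end{equation}
The sets that we use are
\begin{equation}\label{I}
I(\theta):=\Big\{(a,b)\in\Z^2:\ |a|,|b|\le m^2,\ \ a\theta\le\tfrac12-\tfrac1m,\ \ b(1-\theta)\le\tfrac12-\tfrac1m\Big\}.
\end{equation}

\begin{definition}
The estimate $\wh H^{(m)}_n(Y)$ is the smallest minimizer of $|Q_{I(\theta)}(\theta)|$ among all $\theta\in\{0,\frac1N,\dots,1\}$ with $|\theta-\overline H_n|\le1/n$.
\end{definition}

This estimate depends only on the ranks of $\Delta_0,\dots,\Delta_{N-1}$. In particular, it is scale-invariant.

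\subsection{Strong consistency and rate of convergence}

Below, the $p$-variation of $A$ is the supremum $\|A\|_{p\text{-var}}^p$ of $\sum_i|A_{t_{i+1}}-A_{t_i}|^p$ over all partitions of $[0,1]$.

\begin{theorem}\label{main}
Let $m\ge10$.
\begin{enumerate}[\rm(a)]
\item For each $H\in(0,1)$ there is an event of probability one on which $\lim_n\wh H^{(m)}_n(Y)=H$ holds simultaneously for all $x_0\in\R$, all strictly monotone $g:\R\to\R$, and all $A:[0,1]\to\R$ that have finite $p$-variation for some $p\in[1,1/H)$.
\item Let $A=0$. There is a constant $C_m$, depending only on $m$, such that
$$\P\Big[\big|\wh H^{(m)}_n(Y)-H\big|>2^{-n(\frac12-\frac4m)}\Big]\le\frac{C_m}{n^2}$$
for all $n\ge1$, all $H\in[\frac1m,1-\frac1m]$, all $x_0\in\R$, and all strictly monotone $g:\R\to\R$.
\end{enumerate}
\end{theorem}

In part (a), both $g$ and $A$ may depend on the entire path of $W^H$. Every drift $A=\int_0^\cdot\xi_s\,ds$ with $\xi\in L^1[0,1]$ is admissible. So are drifts of bounded variation with jumps and, for $H<1/2$, Brownian paths. The Riemann--Liouville process is a multiple of $W^H$ plus an absolutely continuous process \cite[Section 4.3]{HS}, and the multiple can be absorbed into $g$. Hence part (a) also covers the rough Bergomi model.

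For almost sure rates, we use the following condition.
\begin{equation}\label{AC}
\text{The law of $X$ on $C[0,1]$ is absolutely continuous with respect to the law of $x_0+W^H$.}
\end{equation}
By \cite[Theorems 1.1 and 1.4]{HSac}, it holds if $A=\int_0^\cdot\xi_s\,ds$, where $\xi$ is progressively measurable for the filtration of $W^H$ and its paths are bounded (if $H\le1/2$) or H\"older continuous with an exponent larger than $2H-1$ (if $H>1/2$). These are the drifts for which rates are derived in \cite{HS,HSrate}. They include the drift of the fractional Ornstein--Uhlenbeck process.

\begin{corollary}\label{cor}
There is a deterministic sequence $m(n)$ such that $\wh H_n:=\wh H_n^{(m(n))}$ satisfies Theorem \ref{main}{\rm(a)} and has the following property. For every $H\in(0,1)$, every strictly monotone $g$, and every $X$ satisfying \eqref{AC}, we have $\P$-a.s.
$$|\wh H_n(Y)-H|=O\big(2^{-n(1/2-\eps)}\big)\qquad\text{for all $\eps>0$.}$$
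\end{corollary}

The exponent $1/2$ is the best possible, even for known $g$ and even if no uniformity in $H$ is required. Lower bounds of this kind are standard. We include a short proof for our observation scheme.

\begin{proposition}\label{lower}
Let $g(x)=x$, $x_0=0$, $A=0$, and let $J\subset(0,1)$ be a compact interval of positive length. There is $c>0$ such that no sequence of estimators $H_n$ based on $\Delta_0,\dots,\Delta_{N-1}$ satisfies $\P_H[|H_n-H|\ge cn^{-1}2^{-n/2}]\to0$ for all $H\in J$.
\end{proposition}

\begin{remark}
The lags $2^jD$ and the constants $C_m$ are very large. Theorem \ref{main}(b) identifies the attainable exponent, and we make no claim about realistic sample sizes. We do not know whether the exact rate $2^{-n/2}$ is attainable for all strictly monotone $g$. Note also that $H$ is the Hurst parameter of the driving noise. For irregular $g$, it need not describe the paths of $g(X)$, which can be discontinuous.
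\end{remark}

\subsection{The estimators of Han and Schied}\label{sec HS}

Let $\psi$ equal $1$ on $[\frac14,\frac34]$ and $-1$ on the rest of $[0,1]$, and put $\delta_k(u):=\int_0^1\psi(s)u(\frac{k+s}N)\,ds$. The coefficients used in \cite{HS} are $\vartheta_{n,k}=8N^{1/2}\delta_k(g\circ X)$. They are computed from $Y$ on the grid with mesh $2^{-n-2}$, and
\begin{equation}\label{Rn}
\wh\cR_n(Y):=1-\frac1{2n}\log_2\sum_{k<N}\vartheta_{n,k}^2=H-\frac{\log_2(64V_n)}{2n},\quad\text{where}\quad V_n:=N^{2H-1}\sum_{k<N}\delta_k(g\circ X)^2.
\end{equation}
For fixed weights $\alpha_0>0$ and $\alpha_1,\dots,\alpha_r\ge0$, the sequential scale estimator of \cite{HS} is $\cR^s_n(Y):=\wh\cR_n(\lambda_nY)$, where $\lambda_n>0$ minimizes $\sum_{k=n-r}^n\alpha_{n-k}(\wh\cR_k(\lambda Y)-\wh\cR_{k-1}(\lambda Y))^2$. Following \cite{HSrough}, a function $u$ has roughness exponent $H$ if $\sum_{k<N}|u(\frac{k+1}N)-u(\frac kN)|^p$ tends to $0$ for $p>1/H$ and to $\infty$ for $1\le p<1/H$. We write
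$$E_j:=\int_0^1g^{(j)}(X_t)^2\,dt\qquad\text{and}\qquad\kappa_\beta:=-\frac12\int_0^1\!\!\int_0^1\psi(s)\psi(t)|s-t|^{2\beta}\,ds\,dt.$$
For $\beta\in(0,1)$, we have $\kappa_\beta=\var(\int_0^1\psi(s)W^\beta_s\,ds)>0$.

\begin{theorem}\label{C1}
Suppose that the following conditions hold $\P$-a.s. The function $g$ is continuously differentiable on an open interval containing the range of $X$, the path $g\circ X$ is not constant, and $A$ is absolutely continuous. If $H>1/2$, then also
\begin{equation}\label{conda}
\lim_{n\uparrow\infty}2^{2Hn}\int_0^1\big(A_{(t+2^{-n})\wedge1}-A_t\big)^2\,dt=0.
\end{equation}
Then, $\P$-a.s., $g\circ X$ has roughness exponent $H$, we have $V_n\to\kappa_HE_1>0$, and both $\wh\cR_n(Y)$ and $\cR^s_n(Y)$ converge to $H$.
\end{theorem}

Condition \eqref{conda} is condition (a) of \cite[Theorem 2.1]{HS}. For $\wh\cR_n$, some such condition is needed. Indeed, if $g(x)=x$ and $A_t=t^\beta$ with $0<\beta<H-\frac12$, then $N^\beta\delta_0(X)\to\int_0^1\psi(s)s^\beta ds>0$, and so $\limsup_n\wh\cR_n(Y)\le\frac12+\beta<H$. Theorem \ref{main}(a) does apply to this drift.

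\begin{theorem}\label{C2}
Suppose that $g\in C^2(\R)$ and that \eqref{AC} holds. Then, $\P$-a.s.,
\begin{equation}\label{Vexp}
V_n=\kappa_HE_1-\tfrac14\kappa_{2H}E_2\,2^{-2Hn}+o(2^{-2Hn})+O(n2^{-n/2}).
\end{equation}
Almost surely on $\{E_1>0\}$, we have $\cR^s_n(Y)-H=O(n2^{-n/2})$ if $H\ge1/4$, and
\begin{equation}\label{bias}
\lim_{n\uparrow\infty}2^{2Hn}\big(\cR^s_n(Y)-H\big)=-\frac{(4^H-1)\kappa_{2H}E_2}{8\kappa_HE_1\log2}\cdot\frac{\sum_{j=0}^r\alpha_j4^{Hj}}{\sum_{j=0}^r\alpha_j}\qquad\text{if $H<1/4$.}
\end{equation}
\end{theorem}

The limit in \eqref{bias} is strictly negative unless $g$ is affine on the range of $X$. The transition at $H=1/4$ is the one found by Chan and Wood \cite[Theorem A]{CW} for point observations and $g\in C^7$.

\section{Separation of scales}\label{sec scales}

\subsection{The rationale behind the estimator $\wh H_n^{(m)}$}

This subsection is informal and is not used in the proofs. Rescale time and space so that the cells of the grid have length one and $X$ is a standard fractional Brownian motion. By monotonicity, $\Delta_{k+d}$ can lie between $\Delta_k$ and $\Delta_{k+1}$ only if the path returns at lag $d$ to a window whose width is of order one. We therefore expect that $T_n(d)\approx c\,d^{-H}$. The function $g$ determines the shape of the window, and hence $c$, but it has no influence on the exponent.

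The same is true of the correction terms. Seen from a single cell, the fluctuations on long time scales form a smooth trend, and the lag $d$ enters only through the Gaussian law of the trends in the cells involved. We can thus expand a Gaussian density in place of $g$. The result is a sum of powers $d^{-H+aH+b(1-H)}$ with integers $a,b$, whose coefficients depend on $g$ but not on $d$. As in Richardson extrapolation, the weights $w_{I,j}(H)$ annihilate the powers with $(a,b)\in I$, whatever their coefficients are. Corrections for higher-order terms with $H$-dependent exponents are also used in \cite{Chong}, for quadratic statistics and the exponential link.

For rational $H$, a correction term can have the same exponent as the leading term, and annihilating both would make $H$ a multiple root of the estimating equation. The inequalities in \eqref{I} exclude this. The terms that they leave out are negligible after averaging over $k$.

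\subsection{An expansion that holds for every monotone link}\label{sec exp}

From here to the end of Section \ref{sec main proof}, we assume $H\in[\frac1m,1-\frac1m]$. The positive constants $c$ and $C$ depend only on $m$ and may change from line to line. We write $\|\cdot\|_2$ for the norm of $L^2(\P)$.

We use a finite-range decomposition, a device from mathematical physics \cite{HaSe,Bau}. Take an even function $\phi\in C^\infty(\R)$ with $\phi\ge0$, $\phi\ne0$, and support in $[-\frac12,\frac12]$. Let $\rho$ be the positive multiple of $\phi*\phi$ for which
$$|t|^{2H}=2\int_0^\infty r^{2H-1}\big(\rho(0)-\rho(t/r)\big)\,dr,\qquad t\in\R.$$
Such a multiple exists by scaling. The function $\rho$ vanishes outside $(-1,1)$, and its Fourier transform satisfies $\wh\rho\ge0$ and $\wh\rho(0)>0$. Put
$$c_0:=\frac{\rho(0)}{2H}\qquad\text{and}\qquad q(t):=2\int_1^\infty r^{2H-1}\big(\rho(0)-\rho(t/r)\big)\,dr.$$
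Then $q$ is smooth and even, $q(0)=0$, and $q(t)=t^{2H}-2c_0$ for $t\ge1$.

For $0\le a<b<\infty$, let $U^{a,b}$ be a continuous centered stationary Gaussian process with covariance function $\int_a^br^{2H-1}\rho(t/r)\,dr$. Its restrictions to sets at distance at least $b$ are independent, and its paths are smooth if $a>0$. Let $F$ be a centered Gaussian process with $F_0=0$ and $\E[(F_t-F_s)^2]=q(t-s)$. Its derivative is stationary, with the integrable and rapidly decreasing spectral density $\frac{\lambda^2}{2\pi}\int_1^\infty r^{2H}\wh\rho(r\lambda)\,dr$. So $F$ has smooth paths, and by the Sobolev inequality, $\sup_{[t,t+1]}|F^{(j)}|$ has moments of all orders for $j\ge1$. These moments do not depend on $t$.

A comparison of variograms shows that, for each $L\ge1$ and independent $U:=U^{0,L}$ and $F$,
\begin{equation}\label{dec}
W_t:=U_t-U_0+L^HF_{t/L},\qquad t\ge0,
\end{equation}
is a standard fractional Brownian motion. We put $\cG_L:=\sigma(U_0,F)$. The process $(U_t)_{t\ge L}$ is independent of $\cG_L$. Whenever we condition on $\cG_L$, it is understood that $W$ is realized as in \eqref{dec}.

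\begin{lemma}\label{local}
For all $\ell\ge1$, the process $U^{0,\ell}$ has the following properties.
\begin{enumerate}[\rm(a)]
\item The moments of its oscillation on $[0,2]$ are bounded by those for $W$.
\item For $\varphi\in C^2[0,2]$, the total variation distance between the laws of $U^{0,\ell}$ and $U^{0,\ell}+\varphi$ on $C[0,2]$ is at most $C\|\varphi\|_{C^2}$.
\item $\P\big[\sup_{0\le s\le2}|U^{0,\ell}_s-U^{0,\ell}_0-s|\le\frac1{16}\big]\ge c$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{mom}
Let $w$ and $L_0$ be positive integers. For $0\le k<N$, let $\Xi_k$ be a function of $(W_t)_{k\le t\le k+w}$ with $\|\Xi_k\|_2\le C$. Suppose that $\|\E[\Xi_k|\cG_L]\|_2\le\beta(L)$ for all integers $L_0\le L\le k<N$. Then
\begin{equation}\label{covb}
|\E[\Xi_k\Xi_l]|\le\beta(L)^2\qquad\text{whenever } L:=\min(k,l-k-w)\ge L_0,
\end{equation}
and
$$\Big\|\frac1N\sum_{k<N}\Xi_k\Big\|_2^2\le\frac CN\Big(L_0+w+\sum_{L_0\le L\le N}\beta(L)^2\Big).$$
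\end{lemma}

For a strictly increasing $g$, we now write
\begin{equation}\label{resc}
\chi_k(d):=\chi\bigg(\int_k^{k+1}g(W_s)\,ds,\ \int_{k+d}^{k+d+1}g(W_s)\,ds,\ \int_{k+1}^{k+2}g(W_s)\,ds\bigg).
\end{equation}
The following proposition is the main step of the paper. We use multi-indices $\bi=(i_1,\dots,i_4)\in\mathbb N_0^4$ with $|\bi|=i_1+\dots+i_4$.

\begin{proposition}\label{exp}
There is $\eps_0\in(0,\frac13]$, depending only on $m$, with the following property. For every strictly increasing $g$ and all $1\le\ell<L\le k$, there are $\cG_L$-measurable random variables $c_{k,\bi}$, $|\bi|<m^2$, with $\|c_{k,\bi}\|_2\le C$ and $c\le c_{k,\mathbf0}\le C$ such that
\begin{equation}\label{expeq}
\Big\|\E[\chi_k(d)|\cG_L]-d^{-H}\sum_{|\bi|<m^2}c_{k,\bi}\,\omega(d)^{\bi}\Big\|_2\le C\big(d^{-H}(\nu\vee\tau)^m+\ell^{-2m}\big)
\end{equation}
for all $d$ with $\nu:=\ell/d\le\eps_0$ and $\tau:=d/L\le\eps_0$. Here, $\omega(d):=(\nu^H,\nu^{1-H},\tau^H,\tau^{1-H})$. The variables $c_{k,\bi}$ depend on $g$, $\ell$, and $L$, but not on $d$.
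\end{proposition}

\section{Proofs}\label{sec proofs}

\subsection{Proof of the results in Section \ref{sec exp}}

\begin{proof}[Proof of Lemma \ref{local}]
By \eqref{dec}, $W$ is the sum of $U^{0,\ell}-U^{0,\ell}_0$ and an independent centered Gaussian process. So (a) follows from Jensen's inequality.

The spectral density of $U^{0,\ell}$ is $\frac1{2\pi}\int_0^\ell r^{2H}\wh\rho(r\lambda)\,dr\ge c(1+|\lambda|)^{-1-2H}$. Extend $\varphi$ to a function supported in $[-1,3]$ whose $C^2$-norm is at most $C\|\varphi\|_{C^2}$. Its squared Cameron--Martin norm is then at most $C\int|\wh\varphi(\lambda)|^2(1+|\lambda|)^{1+2H}d\lambda\le C\|\varphi\|_{C^2}^2$. The Cameron--Martin formula and Pinsker's inequality give (b).

Shifting a symmetric set by an element of Cameron--Martin norm $a$ multiplies its Gaussian measure by at least $e^{-a^2/2}$. By this fact and Anderson's inequality (see \cite{Bog} for both), the probability in (c) is at least $c\,\P[\sup_{[0,2]}|W|<\frac1{16}]$. The last probability is positive and lower semicontinuous in $H$, and hence bounded below on $[\frac1m,1-\frac1m]$.
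\end{proof}

\begin{proof}[Proof of Lemma \ref{mom}]
For $L$ as in \eqref{covb}, the restrictions of $U$ to $[k,k+w]$ and $[l,l+w]$ and the $\sigma$-field $\cG_L$ are independent. Hence $\Xi_k$ and $\Xi_l$ are conditionally independent given $\cG_L$, and \eqref{covb} follows from the Cauchy--Schwarz inequality. Each value of $L$ arises from at most $2N$ pairs $k\le l$, and at most $N(2L_0+w)$ pairs have $L<L_0$. Summing over all pairs gives the second assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exp}]
Write $U=U^{0,\ell}+U^{\ell,L}$ with independent summands, and put
$$y:=L^HF_{k/L}-U_0,\qquad f(t):=F_{k/L+t}-F_{k/L},\qquad G_t:=U^{\ell,L}_{k+t},\qquad M_t:=G_t+L^Hf(t/L).$$
Then $W_{k+t}=y+M_t+U^{0,\ell}_{k+t}$, and $y$ and $f$ are $\cG_L$-measurable. Since $d-2\ge\ell$ and $k\ge L$, the processes $U':=(U^{0,\ell}_{k+s})_{0\le s\le2}$, $U'':=(U^{0,\ell}_{k+d+s})_{0\le s\le1}$, $(G_t)_{t\ge0}$, and the $\sigma$-field $\cG_L$ are independent.

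\emph{Step 1: Reduction to finitely many variables.} Define
$$\zeta:=L^{-H}M_0,\qquad Z:=d^{-H}(M_d-M_0),\qquad \eta_j:=\ell^{j-H}M^{(j)}_0,\qquad\wt\eta_j:=\ell^{j-H}M^{(j)}_d$$
for $1\le j\le2m$, and collect the $\eta_j$ and $\wt\eta_j$ in a vector $\bet\in\R^{4m}$. Replace $M$ on $[0,2]$ and $[d,d+1]$ by its Taylor polynomials of degree $2m$ at $0$ and $d$, respectively. The increments of $M$ have the same law as those of $\ell^HF_{\cdot/\ell}$. So the $C^2$-norms of both remainders are bounded in $L^2(\P)$ by $C\ell^{H-2m-1}$. Applying Lemma \ref{local}(b) to $U'$ and $U''$, conditionally on $G$ and $\cG_L$, we get
\begin{equation}\label{step1}
\big\|\E[\chi_k(d)|\cG_L]-\E[\Phi(\zeta,d^HZ,\bet)|\cG_L]\big\|_2\le C\ell^{-2m}.
\end{equation}
Here, for fixed values of $y,\zeta,z,\bet$ and with $x:=y+L^H\zeta$,
$$\Phi(\zeta,z,\bet):=\E\bigg[\chi\Big(\int_0^1g(x+u_s)\,ds,\ \int_0^1g(x+z+\wt u_s)\,ds,\ \int_0^1g(x+u_{1+s})\,ds\Big)\bigg],$$
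where the expectation is over $U'$ and $U''$, and
$$u_s:=U'_s+\sum_{j=1}^{2m}\ell^{H-j}\eta_j\frac{s^j}{j!},\qquad\wt u_s:=U''_s+\sum_{j=1}^{2m}\ell^{H-j}\wt\eta_j\frac{s^j}{j!}.$$
The function $\Phi$ does not depend on $d$, because the law of $(U',U'')$ does not.

\emph{Step 2: Bounds on $\Phi$.} This is the only step in which monotonicity is used. Let $O$ be the sum of the oscillations of $u$ on $[0,2]$ and of $\wt u$ on $[0,1]$. The indicator in $\Phi$ vanishes unless the ranges of $u$ and $z+\wt u$ intersect, and this requires $|z+U''_0-U'_0|\le O$. Since $\var(U'_0)=c_0\ell^{2H}$, Fubini's theorem and Lemma \ref{local}(a) yield
\begin{equation}\label{up}
\int\Phi(\zeta,z,\bet)\Big(1+\frac{|z|}{\ell^H}\Big)^{m^2}dz\le\E\Big[2O\Big(1+O+\frac{|U''_0-U'_0|}{\ell^H}\Big)^{m^2}\Big]\le C(1+|\bet|)^{m^2+1}.
\end{equation}
If $|\bet|\le c$, then the polynomial parts of $u$ and $\wt u$ are bounded by $\frac1{16}$. By Lemma \ref{local}(c), both $u_s-U'_0$ and $\wt u_s-U''_0$ then stay within $\frac18$ of $s$ with probability at least $c$. On that event, $u_s<z+\wt u_s<u_{1+s}$ for all $s\in[0,1]$ as soon as $z+U''_0-U'_0\in(\frac14,\frac34)$. Since $g$ is strictly increasing, it follows that
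\begin{equation}\label{low}
\int\Phi(\zeta,z,\bet)\,dz\ge c\qquad\text{for all $\zeta\in\R$ and $|\bet|\le c$.}
\end{equation}

\emph{Step 3: The conditional law of $(\zeta,Z,\bet)$.} Given $\cG_L$, this vector is Gaussian. We show that its mean and covariance are smooth functions of $\omega=\omega(d)$. Note that $\nu=\omega_1\omega_2$, $\tau=\omega_3\omega_4$, and $\ell/L=\nu\tau$. The covariance function of $G$ is
$$\Gamma(t)=c_0(L^{2H}-\ell^{2H})-\tfrac12\ell^{2H}q(t/\ell)+\tfrac12L^{2H}q(t/L),$$
which equals $c_0L^{2H}-\frac12t^{2H}+\frac12L^{2H}q(t/L)$ for $t\ge\ell$. Hence, for $j\ge1$,
\begin{align*}
v&:=2d^{-2H}\big(\Gamma(0)-\Gamma(d)\big)=1-2c_0\nu^{2H}-\tau^{2-2H}\,q(\tau)/\tau^2,\\
a_j&:=\ell^{j-2H}\Gamma^{(j)}(0)=-\tfrac12q^{(j)}(0)\big(1-(\nu\tau)^{j-2H}\big),\\
b_j&:=\ell^{j-2H}\Gamma^{(j)}(d)=\tfrac12\nu^{j-2H}\big(\tau^{j-2H}q^{(j)}(\tau)-2H(2H-1)\cdots(2H-j+1)\big).
\end{align*}
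The conditional covariances are
\begin{gather*}
\var\zeta=c_0\big(1-(\nu\tau)^{2H}\big),\qquad\var Z=v,\qquad\cov(\zeta,Z)=-\tfrac12\tau^Hv,\\
\cov(\zeta,\eta_j)=(\nu\tau)^Ha_j,\qquad\cov(\zeta,\wt\eta_j)=(\nu\tau)^Hb_j,\\
\cov(Z,\eta_j)=(-1)^j\nu^H(b_j-a_j),\qquad\cov(Z,\wt\eta_j)=\nu^H(a_j-b_j),\\
\cov(\eta_i,\eta_j)=\cov(\wt\eta_i,\wt\eta_j)=(-1)^ia_{i+j},\qquad\cov(\eta_i,\wt\eta_j)=(-1)^ib_{i+j}.
\end{gather*}
For $j\ge2$, we have $\nu^{j-2H}=\omega_2^2\nu^{j-2}$ and $\tau^{j-2H}=\omega_4^2\tau^{j-2}$. Moreover, $a_1=0$, and $b_1$ occurs only in the product $\nu^Hb_1=\frac12\omega_2(\omega_4^2q'(\tau)/\tau-2H)$. The functions $q(\tau)/\tau^2$ and $q'(\tau)/\tau$ are smooth. These formulas therefore define a smooth matrix-valued function $\Sigma$ on $[0,1]^4$, depending only on $H$ and $m$, such that the conditional covariance matrix is $\Sigma(\omega(d))$. The function $\Sigma$ and its derivatives are jointly continuous in $(H,\omega)$.

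The matrix $\Sigma(0)$ is block diagonal. Its blocks are $c_0$, $1$, and two copies of the covariance matrix of $(F'_0,\dots,F^{(2m)}_0)$. The latter is positive definite, because $F'$ has a nonzero spectral density. So there is $\eps_1\in(0,\frac13]$, depending only on $m$, such that the eigenvalues of $\Sigma(\omega)$ lie in $[c,C]$ for $\omega\in[0,\eps_1]^4$. We take $\eps_0:=\eps_1^m$. All entries of $\omega(d)$ are at most $(\nu\vee\tau)^{1/m}\le\eps_1$.

The conditional means of $\zeta$, $Z$, $\eta_j$, and $\wt\eta_j$ are
$$0,\qquad\omega_4\int_0^1f'(s\tau)\,ds,\qquad\omega_2\omega_4(\nu\tau)^{j-1}f^{(j)}(0),\qquad\omega_2\omega_4(\nu\tau)^{j-1}f^{(j)}(\tau).$$
They define a smooth function $\mu$ on $[0,1]^4$ with $\mu(0)=0$. This function and its derivatives up to order $m^2$ are bounded by $C\Lambda$, where $\Lambda:=1+\max_{1\le j\le m^2+2m}\sup_{[0,1]}|f^{(j)}|$.

\emph{Step 4: Expansion of the density.} Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. For $\omega\in[0,\eps_1]^4$, put
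$$\Psi(\omega):=\iiint\Phi(\zeta,z,\bet)\,\varphi_{\Sigma(\omega)}\big((\zeta,\omega_1\ell^{-H}z,\bet)-\mu(\omega)\big)\,dz\,d\zeta\,d\bet.$$
This random function is $\cG_L$-measurable and does not depend on $d$. The substitution $z=d^HZ$ gives
\begin{equation}\label{Psi}
\E[\Phi(\zeta,d^HZ,\bet)|\cG_L]=d^{-H}\Psi(\omega(d)).
\end{equation}
Each $\omega$-derivative of order at most $m^2$ of the Gaussian factor in $\Psi$ is bounded by
$$C\Lambda^{m^2}(1+\ell^{-H}|z|)^{m^2}\exp\big(-c\zeta^2-c|\bet-\mu_{\bet}(\omega)|^2\big),$$
where $\mu_{\bet}$ is the $\bet$-component of $\mu$. We integrate first in $z$ and use \eqref{up}. This shows that $\Psi$ has continuous derivatives up to order $m^2$, all bounded by $C\Lambda^{2m^2+1}$, and the $L^2$-norm of this bound is at most $C$. Since $\mu(0)=0$, the inequalities \eqref{up} and \eqref{low} also give $c\le\Psi(0)\le C$. Let $c_{k,\bi}:=\partial^{\bi}\Psi(0)/\bi!$. Taylor's theorem, \eqref{step1}, and \eqref{Psi} now yield \eqref{expeq}.
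\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}}\label{sec main proof}

We first analyze $\overline H_n$. We then show that $Q_I(H)$ is small (Lemma \ref{small}) and identify the leading term of $T_n$ (Lemma \ref{lead}), which determines the slope of $Q_I$ near $H$.

\begin{lemma}\label{pilotlem}
There are random variables $R_n\ge0$, depending only on $W^H$, with $\E[R_n]\le Cn^{-3}$ and such that, for all $x_0$, all strictly monotone $g$, all $p\ge1$, and all $A$ of finite $p$-variation,
$$|\overline H_n-H|\le R_n+C\|A\|^p_{p\text{\rm-var}}\,n^{3p}(K/N)^{1-pH}.$$
\end{lemma}

\begin{proof}
Replacing $g$ by $-g$ does not change the statistics, so let $g$ be increasing. For $0\le k<N-K$, let $J_k:=W^H_{(k+K)/N}-W^H_{k/N}$, and let $v_k$ be the oscillation of $A$ on $[\frac kN,\frac{k+K+1}N]$. Let $o_k$ be the oscillation of $W^H$ on $[\frac kN,\frac{k+1}N]$. If $|J_k|>o_k+o_{k+K}+v_k$, then $X_{(k+K+s)/N}-X_{(k+s)/N}$ has the sign of $J_k$ for all $s\in[0,1]$, and so does $\Delta_{k+K}-\Delta_k$. With $\lambda:=n^{-3}(K/N)^H$ and $p^*_n:=\frac1N\#\{k<N-2K:J_kJ_{k+K}>0\}$, we get
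$$|p_n-p_n^*|\le\frac2N\#\{k:|J_k|\le3\lambda\}+\frac4N\#\{k:o_k>\lambda\}+\frac2N\#\{k:v_k>\lambda\}.$$
The first two terms have expectation at most $C(n^{-3}+n^3K^{-H})\le Cn^{-3}$. Splitting the indices according to their residues modulo $K+1$ gives $\sum_kv_k^p\le(K+1)\|A\|^p_{p\text{-var}}$. So the third term is at most $4\|A\|^p_{p\text{-var}}n^{3p}(K/N)^{1-pH}$.

The correlation of $J_k$ and $J_{k+K}$ is $2^{2H-1}-1$. Hence
$$\P[J_kJ_{k+K}>0]=\tfrac12+\tfrac1\pi\arcsin(2^{2H-1}-1)=\tfrac2\pi\arcsin2^{H-1}=:p^*.$$
For $|k-l|\ge4K$, the correlations between the entries of $(J_k,J_{k+K})$ and $(J_l,J_{l+K})$ are at most $C(K/|k-l|)^{2-2H}$ in absolute value. The maximal correlation between two jointly Gaussian vectors is attained by linear functions \cite{KR}, and so the covariances of the indicators in $p_n^*$ obey the same bound. Thus $\var(p_n^*)\le C(K/N)^{1-H}$. Since $|\E[p_n^*]-p^*|\le2K/N$, we obtain $\E|p_n^*-p^*|\le Cn^{-3}$. Finally, the map $x\mapsto(1+\log_2\sin\frac{\pi x}2)^+$ is Lipschitz continuous on $[0,1]$ and sends $p^*$ to $H$.
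\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(a)}]
The statistic $\overline H_n$ does not involve $m$, so Lemma \ref{pilotlem} is available for every $H\in(0,1)$, with constants depending on $H$. The event $\{R_n\to0\}$ has probability one. On it, $\overline H_n\to H$ for all admissible $x_0$, $g$, and $A$. It remains to recall that $|\wh H_n^{(m)}(Y)-\overline H_n|\le1/n$.
\end{proof}

Now let $A=0$. We may assume that $g$ is increasing and, by enlarging $C_m$, that $n$ exceeds any given number depending only on $m$. By self-similarity, and after replacing $g$ by $x\mapsto g(x_0+N^{-H}x)$, we may also assume that $T_n(d)=\frac1N\sum_{k<N-d}\chi_k(d)$ with $\chi_k(d)$ as in \eqref{resc}. This replacement is harmless, because no constant depends on $g$. We put
$$\ell:=D^{1/2},\qquad j_*:=(2m^2+1)^2,\qquad\mathcal I:=\big\{I(\theta):|\theta-H|\le\tfrac1{4m^3}\big\}.$$
The family $\mathcal I$ has at most $2^{j_*}$ members. Each of them contains $(0,0)$ and has at most $j_*$ elements.

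\begin{lemma}\label{small}
For $I\in\mathcal I$, we have $\|Q_I(H)\|_2\le C(D/N)^{\frac12-\frac2m}$.
\end{lemma}

\begin{proof}
Let $I=I(\theta)$ with $|\theta-H|\le1/(4m^3)$. Put $\Xi_k:=\sum_jw_{I,j}(H)\chi_k(2^jD)$ and $L_0:=\lceil2^{j_*}D/\eps_0\rceil$. For $L_0\le L\le k<N$, Proposition \ref{exp} applies to all lags $d=2^jD$ with $j\le j_*$, with the same coefficients. Since $\nu^m\le D^{-m/2}\le N^{-1/2}$, $\ell^{-2m}\le N^{-1}$, and $L\le N$, the right-hand side of \eqref{expeq} is at most $C(D/L)^{1/2}$.

Consider a multi-index $\bi$ and put $(a,b):=(i_3-i_1,i_4-i_2)$. Then $\omega(2^jD)^{\bi}=2^{j(aH+b(1-H))}\omega(D)^{\bi}$. So the contribution of $\bi$ to $\E[\Xi_k|\cG_L]$ is
$$c_{k,\bi}\,D^{-H}\omega(D)^{\bi}\,P_I\big(H,2^{(a-1)H+b(1-H)}\big).$$
It vanishes if $(a,b)\in I$. Otherwise, $a\theta$ or $b(1-\theta)$ exceeds $\frac12-\frac1m$. Since $i_3\ge a$, $i_4\ge b$, and $m^2|\theta-H|\le\frac1m$, this implies $i_3H+i_4(1-H)\ge\frac12-\frac2m$, and hence $\omega(D)^{\bi}\le(D/L)^{\frac12-\frac2m}$.

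We may therefore apply Lemma \ref{mom} with $w=2^{j_*}D+1$ and $\beta(L)=C(D/L)^{\frac12-\frac2m}$. It gives $\|\frac1N\sum_{k<N}\Xi_k\|_2^2\le C(D/N)^{1-\frac4m}$. This average differs from $Q_I(H)$ by at most $CD/N$.
\end{proof}

\begin{lemma}\label{lead}
On an extension of the probability space, there is a random variable $\bar c\in[c,C]$ such that $\|(2^jD)^HT_n(2^jD)-\bar c\|_2\le CN^{-1/(2m^2)}$ for $0\le j\le j_*$.
\end{lemma}

\begin{proof}
Take $L:=\lceil N^{1/2}\rceil$, $d:=2^jD$, and $\bar c:=\frac1N\sum_{k=L}^{N-1}c_{k,\mathbf0}$. Given $\cG_L$, the variables $\chi_k(d)$ and $\chi_l(d)$ are independent if $k,l\ge L$ and $|k-l|\ge L+d+1$. Hence
$$\Big\|T_n(d)-\frac1N\sum_{k=L}^{N-1}\E[\chi_k(d)|\cG_L]\Big\|_2\le CN^{-1/4}.$$
By Proposition \ref{exp},
$$\big\|d^H\E[\chi_k(d)|\cG_L]-c_{k,\mathbf0}\big\|_2\le C\big((\nu\vee\tau)^{1/m}+D/N\big)\le CN^{-1/(2m^2)}.$$
Since $d^HN^{-1/4}\le CN^{1/10-1/4}$, the assertion follows.
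\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(b)}]
Let $I=I(\theta)$ with $|\theta-H|\le1/(4m^3)$. We claim that
\begin{equation}\label{nonres}
|aH+b(1-H)|\ge1/m\qquad\text{for all }(a,b)\in I\setminus\{(0,0)\}.
\end{equation}
This is clear if $ab\ge0$. If $a>0>b$, then $\theta\le a\theta\le\frac12-\frac1m$, so that $b(1-\theta)\le-\frac12-\frac1m$ and $a\theta+b(1-\theta)\le-\frac2m$. Replacing $\theta$ by $H$ changes the last sum by at most $\frac1{2m}$. The case $b>0>a$ is symmetric. By \eqref{nonres},
\begin{equation}\label{slope}
\big|(\partial_\theta P_I)(H,2^{-H})\big|=2^{-H|I|}\log2\prod_{(a,b)\in I\setminus\{(0,0)\}}\big|1-2^{aH+b(1-H)}\big|\ge c.
\end{equation}

Consider the event on which $|\overline H_n-H|\le\frac1{2n}$ and $|(2^jD)^HT_n(2^jD)-\bar c|\le\frac1n$ for all $j\le j_*$. By Lemmas \ref{pilotlem} and \ref{lead}, its complement has probability at most $Cn^{-2}$. On this event, for all $I\in\mathcal I$ and $|t-H|\le2/n$,
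$$D^HQ_I'(t)=\sum_jw'_{I,j}(t)\,2^{-jH}\,(2^jD)^HT_n(2^jD)=\bar c\,(\partial_\theta P_I)(H,2^{-H})+O(1/n).$$
For large $n$, \eqref{slope} thus gives $c\le D^H|Q'_I(t)|\le C$. Put $Q_*:=D^H\max_{I\in\mathcal I}|Q_I(H)|$. We may assume $2/n\le1/(4m^3)$, so that $I(t)\in\mathcal I$. The mean value theorem, applied with the set $I(t)$ held fixed, yields
$$c|t-H|-Q_*\le D^H|Q_{I(t)}(t)|\le C|t-H|+Q_*\qquad\text{for }|t-H|\le2/n.$$
We use the left inequality for $t=\wh H^{(m)}_n(Y)$. We use the right one for a grid point nearest to $H$, which is among the candidates in the minimization. This gives $|\wh H_n^{(m)}(Y)-H|\le C(Q_*+1/N)$. By Lemma \ref{small},
$$\|Q_*\|_2\le CD(D/N)^{\frac12-\frac2m}\le CN^{-\frac12+\frac7{2m}}.$$
By Chebyshev's inequality, $C(Q_*+1/N)$ exceeds $N^{-\frac12+\frac4m}$ with probability at most $CN^{-1/m}\le Cn^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
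Let $m(n)\ge10$ increase to infinity so slowly that $C_{m(n)}\le\sqrt n$ for large $n$. The proof of Theorem \ref{main}(a) is unaffected. For $A=0$, the rate follows from Theorem \ref{main}(b) and the Borel--Cantelli lemma. The set of paths for which it fails is a Borel subset of $C[0,1]$, so it remains a null set under \eqref{AC}.
\end{proof}

\subsection{Proof of Proposition \ref{lower}}

Here, constants depend only on $J$. Let $J'\subset(0,1)$ be a compact interval that contains $J$ in its interior. Take $v\in\R^N$ with $\max_k|v_k|=1$, and put $u:=\sum_kv_k\mathbf1_{[k,k+1)}$. By self-similarity and the spectral representation of fractional Brownian motion,
$$\var_H\Big(\sum_kv_k\Delta_k\Big)=N^{-2-2H}c(H)s(H),\qquad s(H):=\int|\wh u(\lambda)-\wh u(0)|^2|\lambda|^{-1-2H}d\lambda,$$
where $c(H)$ is positive and smooth. The product $c(H)s(H)$ is the variance of $\int_0^Nu(t)W_t\,dt$, and so $s(H)\le CN^4$ on $J'$.

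For a lower bound, pick $k$ with $|v_k|=1$. Let $\varphi$ be the translate to $(k,k+1)$ of a fixed function in $C_c^\infty(0,1)$ with integral one. Since $\varphi(0)=0$, we have $2\pi=|\int(\wh u(\lambda)-\wh u(0))\overline{\wh\varphi(\lambda)}\,d\lambda|$. The Cauchy--Schwarz inequality gives $s(H)\ge1/C$ on $J'$. By H\"older's inequality, $\log s$ is convex. It is therefore Lipschitz continuous on $J$ with constant $Cn$, and the same is true for $\log\var_H(\sum_kv_k\Delta_k)$, uniformly in $v$.

Let $\Sigma_H$ be the covariance matrix of $(\Delta_k)$, and let $\eps_n:=cn^{-1}N^{-1/2}$ with $c\le1$. If $H$ and $H+2\eps_n$ belong to $J$, then the eigenvalues $\lambda_i$ of $\Sigma_H^{-1}\Sigma_{H+2\eps_n}$ satisfy $|\log\lambda_i|\le Cn\eps_n$. The Kullback--Leibler divergence of the two laws is thus $\frac12\sum_i(\lambda_i-1-\log\lambda_i)\le Cc^2$. For small $c$, their total variation distance is at most $\frac12$. So $\pi_n(H):=\P_H[|H_n-H|\ge\eps_n]$ satisfies $\pi_n(H)+\pi_n(H+2\eps_n)\ge\frac12$. Integration yields $\liminf_n\int_J\pi_n(H)\,dH\ge|J|/4$. By dominated convergence, $\pi_n$ cannot tend to zero everywhere on $J$.\qed

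\subsection{Proof of Theorems \ref{C1} and \ref{C2}}

In this section, constants may depend on $H$ and $g$. We begin with a formula for $\cR_n^s$. With $e_k:=\frac12\log_2(64V_k)$, \eqref{Rn} gives $\wh\cR_k(\lambda Y)=H-(e_k+\log_2\lambda)/k$. So
$$\wh\cR_k(\lambda Y)-\wh\cR_{k-1}(\lambda Y)=\frac{\log_2\lambda+ke_{k-1}-(k-1)e_k}{k(k-1)}.$$
Solving the least squares problem for $\log_2\lambda$ yields
\begin{equation}\label{Rs}
\cR^s_n(Y)-H=\sum_{k=n-r}^n\pi_{n,k}\Big(\frac kn(e_{k-1}-e_k)+\frac{e_k-e_n}n\Big),
\end{equation}
where the weights $\pi_{n,k}$ sum to one and are proportional to $\alpha_{n-k}k^{-2}(k-1)^{-2}$.

\begin{proof}[Proof of Theorem \ref{C1}]
Put $\Omega_k(u)^2:=\int_0^1\int_0^1(u(\frac{k+s}N)-u(\frac{k+t}N))^2\,ds\,dt$. The sequences $N^{2H}\delta_k(W^H)^2$ and $N^{2H}\Omega_k(W^H)^2$ are stationary in $k$, with laws that do not depend on $n$. Their terms are integrals of squared increments, so their covariances at lag $j$ are $O(j^{4H-4})$. By Chebyshev's inequality and the Borel--Cantelli lemma, their averages over $k<Nt$ converge a.s.~to their means, for all rational $t\in(0,1]$. Hence, a.s.,
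\begin{equation}\label{lln}
\sum_k\Omega_k(W^H)^2=O(N^{1-2H}),\qquad N^{2H-1}\sum_k\varphi(\tfrac kN)\delta_k(W^H)^2\to\kappa_H\int_0^1\varphi(t)\,dt\quad\text{for all }\varphi\in C[0,1].
\end{equation}
From now on we argue pathwise.

Extend $A$ by $A_t:=A_1$ for $t>1$, and let $a(t):=\|A_{\cdot+t}-A\|_{L^2[0,\infty)}$. We have $a(t)^2\le t\|A\|_{1\text{-var}}\sup_s|A_{s+t}-A_s|=o(t)$, so \eqref{conda} also holds for $H\le1/2$. Since $a$ is continuous and subadditive, \eqref{conda} and the binary expansion of $t$ give $a(t)=o(t^H)$. Therefore
$$\sum_k\Omega_k(A)^2\le2N^2\int_0^{1/N}a(t)^2\,dt=o(N^{1-2H}).$$
As $\int\psi=0$, we have $\delta_k(u)=\int_0^1\int_0^1\psi(s)(u(\frac{k+s}N)-u(\frac{k+t}N))\,ds\,dt$. The uniform continuity of $g'$ on the range of $X$ now shows that, uniformly in $k$,
$$\big|\delta_k(g\circ X)-g'(X_{k/N})\delta_k(W^H)\big|\le o(1)\,\Omega_k(W^H)+O(1)\,\Omega_k(A).$$
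The squares of these errors sum to $o(N^{1-2H})$. So \eqref{lln} with $\varphi=g'(X)^2$ gives $V_n\to\kappa_HE_1$. Since $g\circ X$ is not constant, $|g'(X)|$ is bounded away from zero on some dyadic interval. In particular $E_1>0$, and both estimators converge to $H$ by \eqref{Rn} and \eqref{Rs}.

By \cite[Theorem 5.1]{HSrough}, $W^H$ a.s.~has roughness exponent $H$. By self-similarity and stationarity of increments, this holds on every dyadic interval. The same is true for $X$ by Minkowski's inequality, because $A$ is continuous and of bounded variation. The increments of $g\circ X$ are bounded in absolute value by a multiple of those of $X$, and on the dyadic interval found above the reverse bound holds as well. Hence $g\circ X$ has roughness exponent $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C2}]
By \eqref{AC}, we may assume that $A=0$. Since the paths of $X$ are bounded, we may also assume that $g$ has compact support. Let $\varpi$ be the modulus of continuity of $g''$, let $h:=N^{-H}$, and let $\gamma(x):=g(x_0+hx)/h$. Then $|\gamma'|\le C$ and $|\gamma''|\le Ch$. With $W_t:=W^H_{t/N}/h$, put
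$$\Xi_k:=\Big(\int_0^1\psi(s)\gamma(W_{k+s})\,ds\Big)^2-\kappa_H\int_0^1\gamma'(W_{k+s})^2ds+\frac{\kappa_{2H}}4\int_0^1\gamma''(W_{k+s})^2ds.$$
Then $\|\Xi_k\|_2\le C$ and $\frac1N\sum_{k<N}\Xi_k=V_n-\kappa_HE_1+\frac14\kappa_{2H}h^2E_2$. We claim that, for $1\le L\le k<N$,
\begin{equation}\label{claim}
|\E[\Xi_k|\cG_L]|\le C\epsilon,\quad\text{where}\quad\epsilon:=\frac{\Lambda^4}L+h^2\varpi(h),\quad\Lambda:=1+\sup_{[k/L,k/L+1]}(|F'|+|F''|).
\end{equation}

By \eqref{dec}, $W_{k+s}=f(s)+U_{k+s}$, where $f$ is $\cG_L$-measurable and satisfies $|f'|\le\Lambda L^{H-1}$ and $|f''|\le\Lambda L^{H-2}$ on $[0,1]$. In this paragraph, all expectations are conditional on $\cG_L$. Fix $s,t\in[0,1]$, and put $Z:=U_k$, $B_j:=\E[\gamma^{(j)}(f(0)+Z)^2]$, and
$$u:=\E[(U_{k+s}-U_{k+t})^2]=|s-t|^{2H}-\tfrac12q''(0)L^{2H-2}(s-t)^2+O(L^{2H-4}).$$
For a Gaussian pair $(Z',Z'')$ with fixed marginals, differentiating $\E[\varphi_1(Z')\varphi_2(Z'')]$ with respect to the covariance gives $\E[\varphi_1'(Z')\varphi_2'(Z'')]$. This is Price's theorem \cite{Price}. The covariance of $U_{k+s}$ and $U_{k+t}$ is $\var(Z)-u/2$. Taylor's formula in the covariance therefore yields
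\begin{align*}
\E\big[(\gamma(W_{k+s})-\gamma(W_{k+t}))^2\big]&=\E\big[(\gamma(f(s)+Z)-\gamma(f(t)+Z))^2\big]+u\,\E\big[\gamma'(f(s)+Z)\gamma'(f(t)+Z)\big]\\
&\quad-\tfrac14u^2\,\E\big[\gamma''(f(s)+Z')\gamma''(f(t)+Z'')\big],
\end{align*}
where $Z'$ and $Z''$ each have the law of $Z$ and $\E[(Z'-Z'')^2]\le u\le1$. Note that $h\le L^{-H}$, so that $hL^{H-1}\le1/L$. We have
$$\gamma(f(s)+Z)-\gamma(f(t)+Z)=\gamma'(f(0)+Z)f'(0)(s-t)+O(\Lambda^2L^{H-2}).$$
So the first expectation on the right equals $B_1f'(0)^2(s-t)^2+O(\epsilon)$. The second one equals $B_1+O(h\Lambda L^{H-1})=B_1+O(\epsilon)$. Since $\varpi(hx)\le(1+x)\varpi(h)$, the third one equals $B_2+O(h^2\varpi(h)(1+\Lambda L^{H-1}))=B_2+O(\epsilon)$. Using also $B_2\le Ch^2$, we get
$$\E\big[(\gamma(W_{k+s})-\gamma(W_{k+t}))^2\big]=B_1|s-t|^{2H}-\tfrac14B_2|s-t|^{4H}+B'(s-t)^2+O(\epsilon)$$
for some $B'$ that does not depend on $s$ and $t$. We integrate this against $-\frac12\psi(s)\psi(t)$. Since $\int\psi(s)\,ds=\int s\psi(s)\,ds=0$, the term with $B'$ drops out, and the first summand of $\Xi_k$ has expectation $\kappa_HB_1-\frac14\kappa_{2H}B_2+O(\epsilon)$. The same estimates give $\E[\gamma^{(j)}(W_{k+s})^2]=B_j+O(\epsilon)$ for $j=1,2$. This proves \eqref{claim}.

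Now let $K=\lceil N^{1/2}\rceil$ and $\overline\Xi_k:=\E[\Xi_k|\cG_K]$. For $K\le k\le l<N$, we have
$$\E\big[(\Xi_k-\overline\Xi_k)(\Xi_l-\overline\Xi_l)\big]=\E[\Xi_k\Xi_l]-\E[\overline\Xi_k\overline\Xi_l].$$
This expression vanishes if $l-k>K$, by conditional independence. Otherwise, \eqref{covb} and \eqref{claim} bound it by $C((1+l-k)^{-2}+h^4)$. Hence $\|\frac1N\sum_{k=K}^{N-1}(\Xi_k-\overline\Xi_k)\|_2\le C(N^{-1/2}+h^2N^{-1/4})$. We bound the $\overline\Xi_k$ by \eqref{claim} and the terms with $k<K$ by $\|\Xi_k\|_2\le C$. Chebyshev's inequality then gives
$$\P\Big[\Big|\frac1N\sum_{k<N}\Xi_k\Big|>Ch^2\varpi(h)+n\big(N^{-1/2}+h^2N^{-1/4}\big)\Big]\le\frac C{n^2},$$
and \eqref{Vexp} follows from the Borel--Cantelli lemma.

Finally, let $E_1>0$. If $H\ge1/4$, then \eqref{Vexp} gives $e_{k-1}-e_k=O(k2^{-k/2})$. If $H<1/4$, it gives
$$e_{k-1}-e_k=-\frac{(4^H-1)\kappa_{2H}E_2}{8\kappa_HE_1\log2}\,2^{-2Hk}+o(2^{-2Hk}).$$
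Both assertions on $\cR^s_n$ now follow from \eqref{Rs}, because $\pi_{n,n-j}\to\alpha_j/(\alpha_0+\dots+\alpha_r)$.
\end{proof}

\end{document}
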